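# Jamming of the three-term MHS projection method on nearly perfectly conditioned monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Peng and Li proposed a three-term method (MHS) and a two-term method (TMHS) for monotone equations, and observed that TMHS performs better. We prove an exponential gap between the two methods, run with a fixed initial trial step $\beta\in(0,3/4]$, $\beta\ne1/2$. Consider $(I+\delta M)x=0$, where $M$ is symmetric and not scalar, and let $\delta\to0$. From every point of a small fixed ball, TMHS reduces the error to a suitable multiple of $\delta$ in $O(\log(1/\delta))$ iterations. From a positive fraction of the ball, MHS needs $\Theta(1/\delta)$ iterations. From all but any prescribed fraction of a sufficiently small ball, it needs $\Omega(\log^2(1/\delta))$ function evaluations. For each small fixed $\delta$, some MHS sequence has error of exact order $1/k$. Corresponding results hold near the solution of nonlinear equations such as $2x_i-\sin x_i=0$, $i=1,\dots,n$, with $n\ge2$.

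*MSC:* 65H10, 90C25

*Keywords:* Monotone equation; Derivative-free method; Projection method; Rate of convergence; Jamming

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. This paper concerns the speed of two derivative-free methods of Yan, Peng and Li [1] for the equation
$$F(x)=0.\tag{1.1}$$
Both insert a modified Hestenes–Stiefel direction into the projection scheme of Solodov and Svaiter [2]. MHS uses the three-term form of Zhang, Zhou and Li [3], and TMHS uses the two-term form of Cheng [4]. In [1], essentially one argument proves global convergence of both methods, and no rate is given. The experiments there favour TMHS. We ask whether the two methods can differ in their order of complexity.

Many related methods have been studied. Li and Li [5] treated the Polak–Ribière–Polyak analogues. Jin, Wang and Deng [6] derived rate estimates in a general framework, using an error bound and the condition $\|d_k\|\le C\|F(x_k)\|$ on the directions. Hamiss, Alshahrani and Syed [7] recently proved global convergence of spectral variants. These results do not determine the speed of MHS, whose directions will be seen to violate that condition. The closest phenomenon we know is the jamming of the Fletcher–Reeves method. Powell [8] showed that, on a two-dimensional quadratic, a bad angle between the direction and the negative gradient persists. MHS creates such an angle by itself, although it starts from $d_0=-F(x_0)$.

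In this paper we compare the methods when $F$ is close to the identity and the initial trial step $\beta$ is fixed. Put $\varepsilon=\delta h^m$ and start in the ball of small radius $h$ about the solution. We treat symmetric linear maps $I+\delta M$ with $M$ not scalar ($m=1$), and nonlinear maps $x+G_m(x)+\cdots$ with a nondegenerate term of degree $m\ge2$ ($\delta=1$). For $\beta\in(0,3/4]\setminus\{1/2\}$ and small $\varepsilon$, the cost of reaching an error of a suitable multiple of $\varepsilon$ is as follows.

- TMHS needs $O(\log(1/\varepsilon))$ evaluations from every starting point.
- MHS needs $\Omega(\log^2(1/\varepsilon))$ evaluations from all but any prescribed fraction of the starting points.
- MHS needs $\Theta(1/\varepsilon)$ iterations from a positive fraction of the starting points. This is therefore both its worst-case and its average-case order.

In particular, the plateau of MHS on the linear systems becomes longer as the condition number tends to one.

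The next section states the methods and proves upper bounds. Section 3 proves the lower bounds, and the last section gives examples.

## 2. Algorithms and their rates of convergence

We place the solution at the origin and make the following assumption throughout.

**Assumption A.** (a) $F$ is continuous and monotone, and $F(0)=0$.

(b) $F-I$ is Lipschitz continuous near the origin. Its Lipschitz constant on the ball $\|x\|\le4R$ is denoted by $\Delta(R)$.

### 2.1. Algorithm

Write $F_k=F(x_k)$ and $P_a=I-aa^T/\|a\|^2$.

**Algorithm 2.1** (*MHS and TMHS* [1]).

**Step 0.** Choose $x_0$, $\beta,\rho\in(0,1)$ and $\sigma>0$. Put $b_i=\beta\rho^i$, $d_0=-F_0$ and $k=0$.

**Step 1.** Let $\alpha_k$ be the first of $b_0,b_1,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies
$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2.\tag{2.1}$$

**Step 2.** Put $x_{k+1}=x_k+s_k$, where $s_k=-F(z_k)^T(x_k-z_k)F(z_k)/\|F(z_k)\|^2$.

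**Step 3.** With $y_k=F_{k+1}-F_k$ and $\bar s_k=\alpha_kd_k$, put
$$w_k=y_k+\big(\|F_k\|+\max\{0,-y_k^T\bar s_k/\|\bar s_k\|^2\}\big)\bar s_k,$$
$$d_{k+1}=-F_{k+1}+\frac{1}{w_k^Td_k}\begin{cases}(F_{k+1}^Tw_k)d_k-(F_{k+1}^Td_k)w_k&\text{(MHS)},\\ (F_{k+1}^Tw_k)P_{F_{k+1}}d_k&\text{(TMHS)}.\end{cases}$$
Increase $k$ and return to Step 1. The algorithm stops if it meets a zero of $F$.

**Remark 2.1.** Replacing $F$ by $aF$, $a>0$, has the same effect as replacing $\beta$ by $a\beta$. Hence the results also apply to maps close to $aI$.

When we discuss a single iteration, we omit the index $k$ and mark the next iterate by $+$. Let $r=\|F_k\|$, $u=d/\|d\|$ and $\Delta=\Delta(\|x_k\|)$. Both directions have the form $d=-F_k+rv$ with $v\perp F_k$. If $\theta$ is the angle between $d$ and $-F_k$, we put
$$\tau=\|v\|=\tan\theta,\qquad p=\cot\theta.$$
For a trial step $\alpha$ with trial point $z$, let $\chi$ be the angle between $d$ and $-F(z)$, and put
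$$q=\cot\chi,\qquad\omega=\alpha(1+\tau^2),\qquad\ell=\alpha\|d\|=\omega r\cos\theta.$$
Then (2.1) reads $\cos\chi\ge\sigma\ell$, and $\|s\|=\ell\cos\chi$.

Let $y_\perp=P_uy$. We have $P_uw=y_\perp$ and $w^Tu=\max\{y^Tu,0\}+r\ell$. Hence MHS satisfies
$$\tau_+=\frac{\|y_\perp\|}{\max\{y^Tu,0\}+r\ell}\cdot\frac{\|\Pi F_+\|}{r_+},\tag{2.2}$$
where $\Pi$ is the orthogonal projector onto $\operatorname{span}\{u,y\}$.

In this section $c$ and $C$ denote positive constants that depend only on $\beta,\rho,\sigma$. The three lemmas below assume that $x\neq0$ and that $\Delta+r$ is sufficiently small. In particular, $\|x\|/2\le r\le2\|x\|$.

**Lemma 2.1.** *A trial step is rejected if $\omega>1+C\Delta$, and it satisfies (2.1) if $\omega\le1-C(\Delta+r)$. For the accepted step,*
$$\ell\ge cr\cos\theta,\qquad\|x\|-\|x_+\|\ge c\|s\|.\tag{2.3}$$

**Proof.** If $\omega\le2$, then $\|z\|\le4\|x\|$ and
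$$-F(z)=-F_k-\ell u+O(\Delta\ell).\tag{2.4}$$
Thus $-F(z)^Tu=r\cos\theta\,(1-\omega+O(\Delta))$, while $\sigma\ell\|F(z)\|\le Cr^2\cos\theta$. By monotonicity, $-F(z)^Tu$ is nonincreasing in $\alpha$, so it remains negative for $\omega>2$. This proves the first assertion. It follows that the accepted step has $\omega\ge\min\{\beta,\rho/2\}$, which is the first inequality in (2.3).

Next, $F_k^Tz=F_k^Tx-\alpha r^2\ge(1-\beta-O(\Delta))r^2$, so $\|z\|\ge cr$. Since $x_+-z\perp F(z)$,
$$\|x\|^2-\|x_+\|^2=\|s\|^2+2\|s\|\frac{F(z)^Tz}{\|F(z)\|}\ge cr\|s\|.$$
This gives the second inequality. □

The proof also shows that $F(z)^Tx_+=F(z)^Tz>0$, so the algorithm does not stop. The next lemma describes MHS when the angle $\theta$ is large.

**Lemma 2.2.** *Let $p\le1$. Every trial step with $\omega\le2$ satisfies*
$$q=p\,(1-\omega+O(\Delta)).\tag{2.5}$$
*For the accepted MHS step, $r_+\ge r/4$ and*
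$$r_+=r(1+O(pq)),\qquad p_+=q+(1+O(\Delta))\frac rq+O(\Delta+r).\tag{2.6}$$

**Proof.** By (2.4), the component of $F(z)$ orthogonal to $u$ has length $r\sin\theta\,(1+O(\Delta))$. This gives (2.5).

For the accepted step, $0<q\le1+O(\Delta)$ and $y=s+O(\Delta\|s\|)$. Also $\|s\|=\omega r\cos\theta\cos\chi$ is at most $2rpq$ and at most $(1/2+O(\Delta))r$. The assertions on $r_+$ follow.

Since $F(z)$ is parallel to $s$, it lies within $O(\Delta r)$ of $\operatorname{span}\{y\}$. By (2.4) and $F_+=F_k+y$, we get $\|\Pi F_+\|/r_+=1+O(\Delta)$. Hence (2.2) yields
$$p_+=(1+O(\Delta))\frac{\|s\|(\cos\chi+O(\Delta))+r\ell}{\|s\|(\sin\chi+O(\Delta))}.$$
Finally, $\ell/(\|s\|\sin\chi)=q+1/q$. □

For moderate angles, put $Z=(1-\alpha)^2+\alpha^2\tau^2$ and $\phi_\alpha(\tau)=(Z+\alpha^2\tau^2/Z)^{1/2}$.

**Lemma 2.3.** *Let $\alpha\in(0,1)$ be fixed and let $\tau$ range over a compact set on which $\omega<1$. Up to errors $O(\Delta+r)$, uniform on that set, a step of size $\alpha$ gives $r_+/r=\phi_\alpha(\tau)$ and*
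$$\tau_+=\frac{\tau}{1-\omega}\ \ \text{(MHS)},\qquad \tau_+=S(\tau):=\frac{\tau\,|(1-\alpha)(1-2\alpha)+2\alpha^2\tau^2|}{(1-\omega)\,\phi_\alpha(\tau)^2}\ \ \text{(TMHS)}.$$

**Proof.** Divide all vectors by $r$. The term $r\bar s$ of $w$ keeps its small factor $r$. First set this factor and $\Delta$ to zero. Then $x=F_k=e$ is a unit vector, $d=v-e$ and $z=(1-\alpha)e+\alpha v$. Moreover,
$$\|z\|^2=Z,\qquad-z^Td=1-\omega,\qquad w=y=s=-\gamma z,\qquad\gamma=\alpha(1-\omega)/Z.$$
The parallelogram spanned by $z$ and $d$ has area $\tau$. The one spanned by $x_+$ and $d$ has area $|1-\gamma|\tau$. Since $x_+-z$ is orthogonal to $z$ and has length $\alpha\tau/\sqrt Z$, we get $\|x_+\|=\phi_\alpha(\tau)$ and $x_+^Tz=Z$.

For MHS, (2.2) gives $\tau_+=\tau/(1-\omega)$. For TMHS, $\tau_+=Z|1-\gamma|\tau/((1-\omega)\|x_+\|^2)$, which equals $S(\tau)$.

Here $y^Tu$ and all denominators are bounded away from zero. Restoring the omitted terms therefore changes the results by $O(\Delta+r)$. □

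### 2.2. Upper bounds

From now on, $\mu=1-\beta$. The first theorem shows that TMHS keeps its angle under control.

**Theorem 2.1.** *Let $0<\beta\le3/4$ and let $\Delta(\|x_0\|)+\|x_0\|$ be sufficiently small. Then TMHS satisfies $\alpha_k=\beta$ and $\|x_{k+1}\|\le(1-c)\|x_k\|$ for all $k$.*

**Proof.** Take $\alpha=\beta$ in Lemma 2.3. We find $\tau_*>0$ such that $\omega<1$ and $S<\tau_*$ on $[0,\tau_*]$.

If $\beta\le1/2$, then $S(\tau)/\tau\to(1-2\beta)/\mu^2<1$ as $\tau\to0$, so any small $\tau_*$ will do.

If $1/2<\beta\le3/4$, let $\tau_*^2=\mu(2\beta-1)/(2\beta^2)$. For $0<\tau\le\tau_*$ we have $1-\omega=\mu-\beta\tau^2\ge\mu/(2\beta)$ and
$$0\le\mu(2\beta-1)-2\beta^2\tau^2<(2\beta-1)(1-\omega),\qquad\phi_\beta(\tau)^2\ge2\beta\tau.$$
Hence $S(\tau)<(2\beta-1)/(2\beta)\le\tau_*$, where the last inequality is equivalent to $\beta\le3/4$.

Since $\tau_0=0$, Lemmas 2.1 and 2.3 give $\tau_k\le\tau_*$ and $\alpha_k=\beta$ by induction. By (2.4), $\cos\chi_k\ge c$, so $\|s_k\|\ge cr_k$. Now apply (2.3). □

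For MHS there is the following weaker bound, which Section 3 shows to be sharp.

**Theorem 2.2.** *Let $0<\beta<1$ and let $\Delta(\|x_0\|)+\|x_0\|$ be sufficiently small. Then MHS satisfies $\|x_k\|\le C/k$ for $k\geq1$. For small $\epsilon>0$, it reaches $\|x_k\|\le\epsilon$ with $O(\epsilon^{-1}\log(1/\epsilon))$ evaluations of $F$.*

**Proof.** By (2.2), $\tau_+\le2\|s\|/(r\ell)$. Also $\|s\|\ge\sigma\ell^2$. Hence (2.3) gives
$$\|s\|\ge cr^2(\cos^2\theta+\tau_+\cos\theta).$$
The ratio $\zeta=\cos\theta/\cos\theta_+$ satisfies
$$1+\log\zeta\le\zeta\le(1+\tau_+)\cos\theta\le\tfrac14+\cos^2\theta+\tau_+\cos\theta.$$
Using (2.3) again, we obtain $1/\|x_+\|-1/\|x\|\ge c(3/4+\log\zeta)$. Since $\theta_0=0$, the logarithms have nonnegative partial sums. Thus $1/\|x_k\|\ge ck$.

Finally, $\tau_k\le2/r_{k-1}$, so $\alpha_k\ge cr_{k-1}^2$. The $k$th line search therefore makes $O(\log(1/r_{k-1}))$ trials. □

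## 3. Jamming of the MHS method

In this section the method is MHS, $n\ge2$, and $\beta\in(0,1)\setminus\{1/2\}$. The parameters $\rho\in(0,1)$ and $\sigma>0$ are arbitrary. Starting points lie in the ball $\mathcal B_h=\{\|x\|\le h\}$, and a *fraction* of them means relative volume.

**Assumption B.** $F(x)=x+\delta G(x)$, and one of the following holds.

(L) $G(x)=G_1(x)=Mx$, where $M$ is symmetric and not a multiple of $I$. Here $m=1$, $h$ is fixed and $\delta\downarrow0$.

(N) $G$ is infinitely differentiable and $G(x)=G_m(x)+O(\|x\|^{m+1})$, where $G_m$ is a homogeneous polynomial map of degree $m\ge2$. The vector $G_m(e)$ is a multiple of $e$ for some, but not all, unit vectors $e$. Here $\delta=1$ and $h\downarrow0$.

The condition on $G_m$ in (N) also holds in (L). Put
$$\nu=\delta h^{m-1},\qquad\varepsilon=\delta h^m.$$
"For small $\varepsilon$" means that $h$ is sufficiently small and, in case (L), that $\delta$ is then sufficiently small. Constants may now also depend on $G$, on $n$ and, in case (L), on $h$. In both cases, Lemma 2.1 gives
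$$r_K=O(\varepsilon)\quad\Longrightarrow\quad r_k+\Delta(\|x_k\|)=O(\varepsilon)\ \text{ for all }k\ge K.\tag{3.1}$$

### 3.1. The evolution of the angle

Put $\omega_i(p)=b_i(1+p^{-2})$. This function equals $1$ at $a_i=(b_i/(1-b_i))^{1/2}$. Let $a_{-1}=\infty$. Lemmas 2.1–2.3 suggest the model recurrence $p_+=T(p)$, where
$$T(p)=T_i(p):=(1-\omega_i(p))\,p=(1-b_i)p-\frac{b_i}p\qquad\text{for }a_i<p\le a_{i-1}.$$
On this branch $\mu\le T_i'\le2$, and $T_i(a_i)=0$. For $i\ge1$ we have $\rho\le\omega_i<1$ on the branch, and $\sqrt{\rho\mu}\le a_i/a_{i-1}\le\sqrt\rho$. Every orbit of $T$ decreases to zero at least geometrically.

The true iteration has three phases. First $\tau_k$ grows from size $\nu$ to size one, while $r_k$ falls to size $\varepsilon$. Next $p_k$ follows $T$ down to size $\sqrt\varepsilon$. Then the term $r/q$ in (2.6) can trap the iteration in an attracting cycle.

For the first phase, write
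$$x_k=h\mu^k\xi_k,\qquad v_k=(-1)^kt_kV_k,\qquad t_k=\nu\mu^{-k},$$
$$g(\xi)=\frac{(1-2\beta)(1-\mu^m)}{\beta(1+\mu^m)}\cdot\frac{P_\xi G_m(\xi)}{\|\xi\|}.$$

**Lemma 3.1.** *Let $\mathcal A$ be a closed annulus about the origin in the unit ball. If $h$ and $t_k$ are sufficiently small, then the first $k$ steps from any $\xi_0\in\mathcal A$ have size $\beta$. As functions of $\xi_0$, in the norm of $C^1(\mathcal A)$,*
$$\xi_k=\xi_0+O(t_k),\qquad V_k=g(\xi_0)+O(t_k+h+\mu^k).$$
*The constants are independent of $h$, $\delta$ and $k$.*

**Proof.** At the scale $H=h\mu^j$, put $\nu'=\delta H^{m-1}\le\nu$. Then $F(H\xi)=H(\xi+\nu'\widetilde G(H,\xi))$, where $\widetilde G$ is smooth and $\widetilde G(0,\cdot)=G_m$. Regard $\xi,v,\nu',H$ as independent variables. As in Lemma 2.3, a step of fixed size is a smooth function of them near any point with $\xi\ne0$, $\omega<1$ and $\nu'=H=0$. To remove the constraint $v\perp F$, apply the step to $P_Fv$ and add $-(v-P_Fv)/\mu$ to $v_+$.

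For the step size $\beta$, the values $v=0$ and $\nu'=0$ give $\xi_+=\xi$ and $v_+=0$. We compute $v_+$ to first order in $(v,\nu')$ at $H=0$. Call $P_\xi a/\kappa$ the *slope* of a vector $a=\kappa\xi/\|\xi\|+P_\xi a$, and put $f=\nu'P_\xi G_m(\xi)/\|\xi\|$. To first order:

- $d$ has slope $f-v$;
- $F(z)$ and $s$ have slope $(\beta(v-f)+\mu^mf)/\mu$;
- the slope of $w=y$ exceeds that of $s$ by $(1-\mu^m)f/\beta$.

By Step 3, $v_+$ is the slope of $d$ minus the slope of $w$. Therefore
$$v_+=-\frac v\mu+(1-\mu^m)\Big(\frac1\mu-\frac1\beta\Big)f+\text{remainder}.$$
By Taylor's formula, each term of the remainder is a smooth function multiplied by one of $v_i,\nu'$ and by one of $v_l,\nu',H$. In the scaled variables this gives
$$\xi_{j+1}=\xi_j+O(t_j),\qquad V_{j+1}=V_j+(1+\mu^m)(-\mu^m)^jg(\xi_j)+O(t_j+h\mu^j).$$
The errors are measured in $C^1$ with respect to $(\xi_j,V_j)$, on compact sets with $\xi_j\ne0$.

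We have $V_0=0$ and $\sum_{j<k}(t_j+h\mu^j)=O(t_k+h)$. By induction, $(\xi_j,V_j)$ stays in a fixed compact set of this kind, and Lemma 2.1 accepts $\beta$. The $j$th step has Jacobian $I+O(t_j+\mu^j)$, so the products of the Jacobians are bounded. Summing the recurrences proves the lemma. □

The next lemma describes the distribution of $p$ after the first phase. The symbol $|E|$ denotes the length of a Borel set $E$.

**Lemma 3.2.** *(a) Let $\lambda,\bar p\in(0,1)$. For small $\varepsilon$ there are an index $K$ and a set $\Omega\subset\mathcal B_h$ of fraction at least $1-\lambda$ on which $r_K\asymp\varepsilon$ and $p_K\le\bar p$. For every $E$, the set $\{x_0\in\Omega:p_K\in E\}$ has fraction at most $C|E|$.*

*(b) Let $B>0$, $0<\eta\le1/8$ and $0<\vartheta<1$. One can fix an arbitrarily small $\bar p>0$ with the following property, where $\mathcal I=[\vartheta\bar p,\bar p]$. For small $\varepsilon$ there are an index $K$ and a number $\bar r\asymp\varepsilon$, with $B\bar r\in\{b_i\}$, such that for every $E\subset\mathcal I$ the set*
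$$\{x_0\in\mathcal B_h:\ p_K\in E,\ |r_K/\bar r-1|\le\eta\}$$
*has fraction at least $c|E|$. Moreover, on some compact arc in $\mathcal B_h$, the pair $(x_K,d_K)$ is continuous, $r_K\le2\bar r$, and $p_K$ attains both endpoints of $\mathcal I$.*

**Proof.** Put $\psi=\|g\|$. Since $\beta\ne1/2$, it vanishes at some but not all unit vectors. For a small fixed $t>0$, let $k$ be the last index with $t_k\le t$. Then $t_k>\mu t$ and $\mu^k\asymp\nu$, so $r_k\asymp\varepsilon$.

Fix $N$ and a compact interval on which $T^0,\dots,T^{N-1}$ avoid the points $a_i$. Suppose $p_k$ lies in this interval and $\nu$ is small. By Lemmas 2.1 and 2.3, the next $N$ line searches choose the same indices as $T$. These steps are smooth in $(\xi,v,\nu',H)$, and now $\nu',H=O(\nu)$. Hence, for $K=k+N$,
$$p_K=T^N(p_k)+O(\nu)\quad\text{in }C^1\text{ as a function of }\xi_0.\tag{3.2}$$
Also, $r_K/r_k$ is within $O(\nu)$ of the corresponding product of the factors $\phi_\alpha$.

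(a) The function $\psi^2$ is real analytic and nonconstant on $\mathbb R^n\setminus\{0\}$. So $\psi>0$ and $\nabla\psi\ne0$ almost everywhere. Choose finitely many disjoint closed cubes in the punctured unit ball that fill all but a fraction $\lambda/2$ of it. Choose them so that on each cube $\psi$ and one of its partial derivatives have no zero.

By Lemma 3.1, for small $t$, $h$ and $\nu$, the function $p_k$ maps the cubes into a fixed compact interval $J\subset(0,\infty)$. Its corresponding partial derivative is bounded away from zero.

Choose $N$ with $T^N\le\bar p/2$ on $J$. The points of $J$ to which (3.2) applies form a relatively open set with countable complement. This set contains a finite union $J'$ of compact intervals for which the condition $p_k\in J\setminus J'$ excludes a fraction at most $\lambda/2$. Let $\Omega$ consist of the remaining points. Since $(T^N)'\ge\mu^N$, (3.2) shows that the same partial derivative of $p_K$ is bounded away from zero on $\Omega$. Fubini's theorem proves (a).

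(b) Take $\mathcal A=\{\rho/4\le\|\xi\|\le1\}$ and unit vectors $e',e''$ with $\psi(e')=0<\psi(e'')$. Take a smooth path of rotations $O_\zeta$, $0\le\zeta\le1$, with $O_0=I$ and $O_1e'=e''$. There are $\psi_0>0$ and an open cone $\mathcal C$ about $e'$ such that
$$\psi(\xi)\le\psi_0/4,\qquad\psi(O_1\xi)\ge2\psi_0/\mu\qquad(\xi\in\mathcal C\cap\mathcal A).$$

Let $U:[0,\infty)\to[a_0,\infty)$ be the inverse of $T_0$. It satisfies $U(p)\ge p/\mu$. For a large $N$, put
$$\bar\tau=1/U^N(0),\qquad t=\bar\tau/\psi_0,\qquad\Lambda(p)=\prod_{j=1}^N\phi_\beta\big(1/U^j(p)\big).$$
By Lemma 3.1, we can fix $N$ so that, for small $\varepsilon$,
$$\big|\|V_k\|-\psi(\xi_0)\big|\le\psi_0/4,\qquad\big|r_k/(h\mu^k\|\xi_0\|)-1\big|\le\eta/4.$$
Then fix $\bar p$ so small that $U^N(2\bar p)\le2/\bar\tau$ and $|\Lambda/\Lambda(0)-1|\le\eta/4$ on $[0,2\bar p]$.

Along each path $\xi_0=O_\zeta\xi$ with $\xi\in\mathcal C\cap\mathcal A$, the value $\tau_k$ passes from at most $\bar\tau/2$ to more than $\bar\tau$. So on some subarc, $p_k$ stays in $U^N([\vartheta\bar p/2,2\bar p])$ and attains both endpoints. By (3.2), $p_K$ covers $\mathcal I$ on this subarc and is uniformly Lipschitz in $\zeta$. Thus $p_K\in E$ for a set of $\zeta$ of length at least $c|E|$.

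Choose $R\in(\rho/2,1/2]$ so that $\bar r=h\mu^kR\Lambda(0)$ satisfies $B\bar r\in\{b_i\}$. If $|\|\xi\|/R-1|\le\eta/4$, then $|r_K/\bar r-1|\le\eta$ on the subarc. These $\xi$ fill a part of $\mathcal C$ of volume at least $c$. Integrate over them and use that each $O_\zeta$ preserves volume. □

We turn to the second phase. For $\bar p\le a_0$, define the occupation density $f_{\bar p}$ by
$$\int_Ef_{\bar p}=\sum_{j\ge0}\big|\{p\in(0,\bar p]:T^j(p)\in E\}\big|.$$
This integral bounds the length of the set of starting values whose orbits meet $E$. The monotonicity argument below is the one used by Lasota and Yorke [9] for piecewise convex maps, here in the variable $p^2$.

**Lemma 3.3.** *With constants depending only on $\beta$ and $\rho$, the following hold.*

*(a) $f_{\bar p}(p)\le C\bar p/p$.*

*(b) For $L\ge2$ and $p>0$, the starting values in $(Lp,\bar p]$ whose orbits miss $(p,Lp]$ have length at most $C\bar p/L$.*

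*(c) If $\vartheta$ is sufficiently small, then $f_{\bar p}(p)-f_{\vartheta\bar p}(p)\ge c\bar p/p$ for $p\le c\bar p$.*

**Proof.** Let $f$ be a density on $(0,a_0]$ for which $f(p)/p$ is nonincreasing. Its image $\tilde f$ under $T$ satisfies
$$\frac{\tilde f(p)}p=\sum_{i\ge1}\frac{f(p')}{p'}\cdot\frac{\mathbf 1\{p'\le a_{i-1}\}}{(1-b_i)^2-b_i^2/p'^4},\qquad p'=T_i^{-1}(p)>a_i.$$
Every term is nonincreasing in $p$. Starting from the indicator of $(0,\bar p]$, we find that $f_{\bar p}(p)/p$ is nonincreasing.

An orbit visits $((1-\rho)p,p]$ at most once. Hence $\rho(1-\rho)p\,f_{\bar p}(p)\le\bar p$, which is (a).

An orbit as in (b) contains a point $p'>Lp$ with $T(p')\le p$. This point lies in $(a_i,a_i+p/\mu]$ for some $i$ with $a_{i-1}>Lp$. By (a), these intervals have total occupation at most $\sum C\bar p\,p/a_i\le C\bar p/L$. This proves (b).

Fix $L$ so that the bound in (b) is at most $\bar p/4$. For $p\le\bar p/(4L)$,
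$$\bar p/2\le\int_p^{Lp}f_{\bar p}\le L^2p\,f_{\bar p}(p).$$
Subtracting the bound (a) for $f_{\vartheta\bar p}$ proves (c). □

Although $T$ amplifies relative errors, the true iteration follows it down to the scale $\sqrt\varepsilon$.

**Lemma 3.4.** *Suppose that $r_K=O(\varepsilon)$ and $p_K\le\bar p\le\min\{a_0,1/2\}$, and put $\hat p_j=T^j(p_K)$. There is a constant $D$ with the following property. For every sufficiently large $L$ there is a set $Y$, independent of $x_0$, with $\int_Yf_{\bar p}\le C/L^2$, such that*
$$|p_{K+j}-\hat p_j|\le D\varepsilon/\hat p_j,\qquad|q_{K+j}-\hat p_{j+1}|\le3D\varepsilon/\hat p_j\tag{3.3}$$
*whenever $\hat p_0,\dots,\hat p_j$ are at least $L\sqrt\varepsilon$ and lie outside $Y$. In that case $r_{K+j}\ge cr_K$ and $r_{K+j}/r_K=1+O(\bar p^2)$, with constants depending only on $\beta,\rho,\sigma$.*

**Proof.** We choose $D$ large, and then require $2D/L^2\le\rho^2/4$. Let
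$$Y=\{p\ge L\sqrt\varepsilon:\ |p-a_i|\le2D\varepsilon/p\ \text{ for some }i\ge0\}.$$
Lemma 3.3(a) gives
$$\int_Yf_{\bar p}\le\sum_{a_i\ge L\sqrt\varepsilon/2}C\varepsilon/a_i^2\le C/L^2.$$

The first inequality in (3.3) is trivial for $j=0$. Assume it for $j$, and write $p=p_{K+j}$ and $\hat p=\hat p_j$. Then $p\le2\hat p\le1$, both points lie in the same branch $i$, and
$$|\omega_l(p)-1|\ge\mu|p-a_l|/p\ge\mu D\varepsilon\quad\text{for all }l.$$
For large $D$, Lemma 2.1 and (3.1) show that the line search selects $b_i$. By (2.5), $q_{K+j}=T_i(p)+O(\varepsilon)$.

Put $\hat\omega=\omega_i(\hat p)\in[\rho,1)$. The difference quotient of $T_i$ between $p$ and $\hat p$ is
$$1-b_i+b_i/(p\hat p)\le1+\hat\omega+2D/L^2.$$
This proves the second inequality in (3.3).

If $\hat p_{j+1}\ge L\sqrt\varepsilon$, it follows that $q_{K+j}\ge\hat p_{j+1}/2$. Then (2.6) gives $|p_{K+j+1}-q_{K+j}|\le C\varepsilon/\hat p_{j+1}$. Since $\hat p_{j+1}=(1-\hat\omega)\hat p$,
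$$\hat p_{j+1}|p_{K+j+1}-\hat p_{j+1}|\le(1-\hat\omega)\big(1+\hat\omega+2D/L^2\big)D\varepsilon+C\varepsilon\le(1-\rho^2/2)D\varepsilon+C\varepsilon.$$
Here $C$ is independent of $D$, so the induction closes when $D\ge2C/\rho^2$.

The assertions on $r_{K+j}$ follow from Lemma 2.2, because $p_{K+l}\le2(1-\rho)^l\bar p$ for $l\le j$. □

The last lemma constructs the trap.

**Lemma 3.5.** *There are $B>0$ and $\eta\in(0,1/8]$, depending only on $\rho$, with the following property for small $\varepsilon$. Let $\bar r\asymp\varepsilon$ and $B\bar r\in\{b_i\}$. Suppose that*
$$p_k\le1,\qquad|r_k/\bar r-1|\le3\eta,\qquad|q_k/\sqrt{\bar r}-1|\le2\eta.$$
*Then $r_l\ge\bar r/2$ and $p_l\le C\sqrt\varepsilon$ for $k<l\le k+c/\varepsilon$.*

**Proof.** For $\omega'\in(\rho,1)$, put $Q'=2(1-\omega')$ and $P'=Q'+1/Q'$. As $\omega'\uparrow1$, both $P'$ and $P'(P'-1)/(4\omega')$ tend to infinity. So we can choose $\omega'$ such that the latter is an integer power of $\rho$ and $\omega'':=1-1/P'>\rho$. Put $B=4\omega'$.

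Define $\Psi(Q,R)=(1-\omega)P$. Here $P=Q+R/Q$, and $\omega$ is the unique number in $[\rho,1)$ of the form $B\rho^j/P^2$ with $j\in\mathbb Z$. At $(1,1)$ we have $\omega=\omega'$, and at $(Q',1)$ we have $\omega=\omega''$. Hence $\Psi$ is smooth near these two points, and
$$\Psi(1,1)=Q',\qquad\Psi(Q',1)=1,\qquad\partial_Q\Psi(1,1)=0.$$
Consequently there are a small $\eta_1>0$ and $\eta\le\eta_1/2$ such that
$$|\Psi(\Psi(Q,R),R')-1|\le\eta_1/2\quad\text{if }|Q-1|\le\eta_1,\ |R-1|\le4\eta,\ |R'-1|\le4\eta.$$

Put $Q_l=q_l/\sqrt{\bar r}$ and $R_l=r_l/\bar r$. By Lemmas 2.1 and 2.2 and (3.1),
$$Q_{l+1}=\Psi(Q_l,R_l)+o(1)\qquad(\varepsilon\to0),$$
uniformly near the two points. So $|Q_{k+2j}-1|\le\eta_1$ for as long as $|R_l-1|\le4\eta$. During this time $p_l,q_l=O(\sqrt\varepsilon)$ for $l>k$.

By (2.6), $R_l$ changes by $O(\sqrt\varepsilon)$ in the first step and by $O(\varepsilon)$ in each later step. It therefore needs at least $c/\varepsilon$ steps to leave $[1-4\eta,1+4\eta]$. □

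### 3.2. Lower bounds

An accepted step has $\omega\le2$, so $\alpha_k\le2p_k^2$. An iteration with small $p_k$ therefore costs at least $c\log(1/p_k)$ evaluations. The first theorem shows that most starting points are affected.

**Theorem 3.1.** *Let Assumptions A and B hold, $\beta\in(0,1)\setminus\{1/2\}$ and $\lambda\in(0,1)$. There is $c>0$ such that, for small $\varepsilon$ and a fraction at least $1-\lambda$ of $\mathcal B_h$, MHS uses at least $c\log^2(1/\varepsilon)$ evaluations before reaching $\|x_k\|\le c\varepsilon$. The required smallness of $h$ and $\varepsilon$ depends on $\lambda$.*

**Proof.** Apply Lemma 3.2(a) with $\lambda/2$ and $\bar p=\min\{a_0,1/2\}$, and Lemma 3.4 with $L=\varepsilon^{-1/4}$. Exclude a set of values $p_K$ of length $O(\sqrt\varepsilon)$. For the others, (3.3) holds and $r_{K+j}\ge c\varepsilon$ for as long as $\hat p_j\ge\varepsilon^{1/4}$.

For a fixed large $L_1$, the interval $[\varepsilon^{1/4},\varepsilon^{1/8}]$ contains at least $c\log(1/\varepsilon)$ disjoint intervals $(p,L_1p]$. By Lemma 3.3(b) and Markov's inequality, the values $p_K$ whose orbits miss more than half of them have length at most $\varepsilon^{1/8}+C/L_1$.

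By Lemma 3.2(a), the exclusions cost a fraction at most $\lambda/2$ if $L_1$ is large and $\varepsilon$ is small. Every remaining run has at least $c\log(1/\varepsilon)$ iterations with $p_k\le2\varepsilon^{1/8}$ and $r_k\ge c\varepsilon$. Each of these costs at least $c\log(1/\varepsilon)$ evaluations. □

The next theorem is the main result.

**Theorem 3.2.** *Let Assumptions A and B hold and $\beta\in(0,1)\setminus\{1/2\}$. There is $c>0$ such that, for small $\varepsilon$ and a fraction at least $c$ of $\mathcal B_h$,*
$$\|x_k\|>c\varepsilon\qquad\text{for all }k\le c/\varepsilon.$$
*These runs use at least $c\,\varepsilon^{-1}\log(1/\varepsilon)$ evaluations before reaching $\|x_k\|\le c\varepsilon$.*

**Proof.** Take $B,\eta$ from Lemma 3.5 and $\vartheta$ from Lemma 3.3(c). Apply Lemma 3.2(b) with $\bar p$ so small that Lemma 3.4 applies and gives $|r_{K+j}/r_K-1|\le\eta$.

Let $L$ be large, and let $i$ be the largest index with $a_i\ge L\sqrt\varepsilon$. Then $a_{i-1}\le CL\sqrt\varepsilon$. Define
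$$W=\{p\in(a_i,a_{i-1}]:\ |T(p)/\sqrt{\bar r}-1|\le\eta\}.$$
The branch is mapped onto $(0,(1-\rho)a_{i-1}]$ with derivative at most $2$. Hence $|W|\ge\eta\sqrt{\bar r}$ for large $L$.

An orbit meets $W$ at most once. By Lemma 3.3(c), the values in $\mathcal I$ whose orbits meet $W$ have length
$$\int_W(f_{\bar p}-f_{\vartheta\bar p})\ge c/L.$$
Those whose orbits meet $Y$ have length at most $C/L^2$. These constants do not depend on $L$. Fix $L$ so that $c/L-C/L^2>0$ and $3D\sqrt\varepsilon/L\le\eta\sqrt{\bar r}$.

Let $E\subset\mathcal I$ consist of the values whose orbits meet $W$ and avoid $Y$. By Lemma 3.2(b), a fraction of $\mathcal B_h$ bounded away from zero has $p_K\in E$ and $|r_K/\bar r-1|\le\eta$.

For such a point, take $j$ with $\hat p_j\in W$. By Lemma 3.4, the hypotheses of Lemma 3.5 hold at iteration $K+j$. The next $c/\varepsilon$ iterations therefore have $r_l\ge\bar r/2$ and $p_l\le C\sqrt\varepsilon$. Since $\|x_k\|$ is decreasing, both assertions follow. □

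Combining this with Theorems 2.1 and 2.2 gives the comparison announced in the introduction.

**Corollary 3.1.** *Let Assumptions A and B hold and $\beta\in(0,3/4]\setminus\{1/2\}$. Let $c$ be as in Theorem 3.2, and stop when $\|x_k\|\le c\varepsilon$. For small $\varepsilon$, TMHS uses $O(\log(1/\varepsilon))$ evaluations from every point of $\mathcal B_h$. For MHS, both the maximum and the mean over $\mathcal B_h$ are $\Theta(1/\varepsilon)$ iterations and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations.*

Finally, the rate in Theorem 2.2 is attained on a single equation along a whole sequence.

**Theorem 3.3.** *Let Assumptions A and B hold and $\beta\in(0,1)\setminus\{1/2\}$. For each small $\varepsilon$ there is $x_0\in\mathcal B_h$ for which MHS satisfies $c/k\le\|x_k\|\le C/k$ for all large $k$.*

**Proof.** Apply Lemma 3.2(b) with $\vartheta^2\le\rho/8$, and with $\bar p$ so small that $\bar p\le\min\{a_0,1/2\}$ and $8\sigma\bar p^2\le1$. Let $i$ be the first index with $\omega_i(\bar p)\le1/2$. Then $\omega_i(\bar p)>\rho/2$, and hence $\omega_i(\vartheta\bar p)\ge2$.

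Suppose that $k\ge K$ and that $\Gamma_k$ is a compact arc on which $(x_k,d_k)$ is continuous and $p_k$ attains both endpoints of $\mathcal I$. Lemma 3.2(b) provides $\Gamma_K$. Pass to a subarc on which $\omega_i(p_k)$ stays in $[1/2,2]$ and attains both endpoints. On it $p_k\in\mathcal I$.

On this subarc, consider the cotangent $q$ of the trial step $b_i$. It is continuous. By (2.5), it takes both a negative value and a value at least $\vartheta\bar p/3$. Since $r_k=O(\varepsilon)$, there is a further subarc $\Gamma_{k+1}$ on which $q/r_k$ stays in
$$[\,1/(2\bar p),\ 2/(\vartheta\bar p)\,]$$
and attains both endpoints.

On $\Gamma_{k+1}$, (2.5) gives $\omega_i=1+O(\varepsilon)$, so all larger trial steps are rejected. The step $b_i$ is accepted, because
$$\cos\chi\ge q/2\ge r_k/(4\bar p)\ge2\sigma r_k\bar p\ge\sigma\ell.$$
Hence $(x_{k+1},d_{k+1})$ is continuous on $\Gamma_{k+1}$. By (2.6), $p_{k+1}=r_k/q+O(\varepsilon)$, so $p_{k+1}$ attains both endpoints of $\mathcal I$. This continues the induction.

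The nested arcs have a common point $x_0$. For this point $q_k=O(r_k)$ for all $k\ge K$, and (2.6) gives $1/r_{k+1}\le1/r_k+C$. This proves the lower bound. The upper bound is Theorem 2.2. □

## 4. Examples and remarks

The following equations satisfy Assumptions A and B for every $n\ge2$.

**Problem 1.** $F(x)=\operatorname{diag}(1,\dots,1,1+\delta)\,x$. The condition number is $1+\delta$, and $\varepsilon=h\delta$.

**Problem 2.** $F_i(x)=2x_i-\sin x_i$. Here $m=3$ and $\varepsilon=h^3$. On the nonnegative orthant this is the first test problem of [1].

**Problem 3.** $F_i(x)=e^{x_i}-1$. Here $m=2$ and $\varepsilon=h^2$.

The maps in Problems 2 and 3 also belong to the test set of [7]. All the theorems apply to these three problems with $\beta=\rho=0.6$ and $\sigma=10^{-4}$.

**Remark 4.1.** The value $\beta=1/2$ must be excluded in Section 3. Let $M^2=I$ in case (L), and suppose $d_k=-F_k$. Then $y_k$ is parallel to
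$$(I+\delta M)(I-\delta M)F_k=(1-\delta^2)F_k.$$
By (2.2), $\tau_k=0$ for all $k$, and MHS converges linearly.

**Remark 4.2.** The jamming comes from pairing $d_k$ with a difference $y_k$ taken along the projection step. Suppose $y_k$ is replaced by $F(z_k)-F_k$, as in the BFGS method of Zhou and Li [10]. Then (2.2) gives $\tau_+\le\Delta/(1-\Delta)$. The conclusion of Theorem 2.1 then holds for the three-term direction and every $\beta\in(0,1)$, with no extra evaluation.

**Remark 4.3.** The results concern the method analysed in [1], in which $\beta$ is fixed. The experiments in [1] use a spectral choice of $\beta$, which is not covered here. We do not claim that TMHS is faster on every equation, or that the starting points in Theorem 3.3 form a set of positive measure.
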